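# Shuffle Once vs Reshuffle: Data Order Decides Rank Deficiency in Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Varre, Sagitova and Flammarion showed that SGD drives a determinant of a two-layer linear network to zero, so that at least one direction is lost. We ask how many directions are lost when SGD samples without replacement at a small constant step size. The answer depends on the order of the data. If the data are reshuffled at every epoch, then almost surely all singular values beyond the output dimension decay exponentially, and the weights concentrate near an explicit minimum-norm factorization. If the data are shuffled only once, this can fail however small the step size is. For scalar Gaussian regression in high dimension $p$, a typical single shuffle never collapses to rank one and cannot converge to a network of bounded rank. Some fixed orders keep an average effective rank proportional to $p$ forever. The cause is the *Lévy area* of the polygon formed by the per-sample gradients, which neither the loss nor the determinant detects at leading order.

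## 1 Introduction

Many weight matrices represent the same predictor, and the training algorithm chooses among them. Varre et al. [2024] isolated one such choice in two-layer linear networks. Gradient flow conserves the determinant of the Gram matrix of the weights, whereas label noise and discrete steps make it decay. This forces one singular value to vanish. Their experiments suggest that all redundant singular values vanish, and they leave the description of the limit open.

Like most theories of implicit regularization, their analysis is built on the size and covariance of the gradient noise. In practice, SGD passes through a permutation of the data, which is either redrawn at each epoch or drawn once. Both schemes have the same noise covariance. This leads to our question:

*Does gradient noise determine the rank that SGD learns, or does the order of the data matter too?*

We show that the order matters, by an amount that does not vanish with the step size. Our main theorems concern the discrete algorithm over an infinite horizon, from every full-rank initialization.

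- In Section 4.1, we prove that random reshuffling removes every redundant direction, and we identify the network it selects.
- In Section 4.2, we prove that a single shuffle typically prevents this collapse. On the same data, a suitable fixed order keeps a constant fraction of all directions.
- In Section 5, we derive the equation behind both results. It consists of a weighted weight decay and a rotation determined by the order.
- Section 6 discusses other settings, and Section 7 gives an example with seven data points.

## 2 Related Work

**Low-rank bias of SGD.** Chen et al. [2023] give local conditions under which gradient noise attracts SGD to simpler subnetworks. Blanc et al. [2020] and Li et al. [2022] describe the slow drift that independent noise produces along a manifold of minimizers. Recent work applies label noise to linear networks, for the transition from lazy to rich training [Zhang et al., 2026] and for matrix sensing [arXiv:2612.13581]. Ziyin et al. [2024] derive the balance between layers at which the noise-induced drift vanishes. The limit in Theorem 4.1 is a balanced point of this kind. What we add there is global attraction and exact loss of rank at a fixed step size. The block form of the dynamics and the determinant law come from Varre et al. [2024].

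**Sampling without replacement.** Reshuffling and shuffling once are usually compared through convergence rates [Safran and Shamir, 2020, Mishchenko et al., 2020]. Smith et al. [2021] and Beneventano [2023] identify the regularizer obtained by averaging an epoch over orders. Wu et al. [2023] separate the two schemes under batch normalization, where the batches change the objective. Shumailov et al. [2021] disrupt training with adversarial orders. In our setting the objective is fixed, and every order learns the same predictor up to the step size.

**Area corrections.** Rapidly oscillating inputs are known to produce Lie bracket drifts [Sussmann and Liu, 1991]. Brackets of gradients appear in backward error analyses of sequential training [Dherin, 2023]. To our knowledge, their effect on the learned rank has not been determined before.

## 3 Linear networks and gradient methods without replacement

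**Notation.** We write $\|\cdot\|$ for the Frobenius norm and $\sigma_j$ for the $j$-th largest singular value. The effective rank of $W$ is
$$\operatorname{erank}(W)=\frac{(\operatorname{tr}WW^\top)^2}{\operatorname{tr}\big((WW^\top)^2\big)}\le\operatorname{rank}W.$$

**Train loss.** Let $\ell_1,\dots,\ell_n$ be $C^2$ functions of a predictor $\beta\in\mathbb R^{p\times k}$, with $k\le p$. Put $L=\frac1n\sum_i\ell_i$. We assume throughout:

> **(H)** $L$ is convex and has a minimizer $\beta_*$ of rank $k$ at which its Hessian is positive definite. With $G_i=-\nabla\ell_i(\beta_*)$, the matrices $A=\frac1n\sum_iG_iG_i^\top$ and $B=\frac1n\sum_iG_i^\top G_i$ are positive definite.

For least squares, $\ell_i(\beta)=\frac12\|y_i-\beta^\top x_i\|^2$, this holds for generic data once $n\ge p+k$.

**Parameterization.** The network is $\beta=W_1W_2$, with $W_1\in\mathbb R^{p\times l}$ and $W_2\in\mathbb R^{l\times k}$. Set
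$$\Theta=[W_1^\top\mid W_2],\qquad M=\Theta^\top\Theta=\begin{bmatrix}P&\beta\\ \beta^\top&Q\end{bmatrix},\qquad J(G)=\begin{bmatrix}0&G\\G^\top&0\end{bmatrix}.$$
Thus $P=W_1W_1^\top$ and $Q=W_2^\top W_2$. The matrix $M$ determines the network up to an orthogonal transformation of the hidden layer.

**SGD without replacement.** Epoch $m$ visits the samples in the order given by a permutation $\pi_m$. If step $t$ uses sample $i_t$, then
$$\Theta_{t+1}=\Theta_t\big(I+\eta J(-\nabla\ell_{i_t}(\beta_t))\big).\tag{3.1}$$
We write $\Phi_{t,t'}$ for the product of these factors, so that $\Theta_{t'}=\Theta_t\Phi_{t,t'}$. Under *random reshuffling*, the $\pi_m$ are independent and uniform. Under a *fixed order*, they are all equal. *Shuffle once* is a fixed order drawn uniformly.

**Initialization.** We take $l\ge p+k$ and any $\Theta_0$ of rank $p+k$. Constants may depend on the data and on $\Theta_0$, but never on $\eta$ or $t$.

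**The determinant.** A step with gradient $G$ multiplies $\det M$ by $\det(I-\eta^2G^\top G)^2$. For every sequence of orders, $\beta_t$ eventually stays within $O(\eta)$ of $\beta_*$ (Lemma A.1). Hence $\log\det M_t$ eventually decreases by $2\eta^2(\operatorname{tr}A+O(\eta))$ per step on average, whatever the orders are.

## 4 Separation between reshuffling and a fixed order

### 4.1 Rank under random reshuffling

Let $\mathcal M$ be the set of positive semidefinite $M$ with off-diagonal block $\beta_*$. Put $Z=A^{1/2}\beta_*B^{1/2}$, and let $M_*\in\mathcal M$ have diagonal blocks
$$P_*=A^{-1/2}(ZZ^\top)^{1/2}A^{-1/2},\qquad Q_*=B^{-1/2}(Z^\top Z)^{1/2}B^{-1/2}.$$
We will see that $M_*$ has rank $k$ and uniquely minimizes $\operatorname{tr}(AP)+\operatorname{tr}(BQ)$ on $\mathcal M$. Define also
$$S_*=\begin{bmatrix}-A/2&R_*\\R_*^\top&-B/2\end{bmatrix},\qquad R_*=\tfrac12A^{1/2}Z(Z^\top Z)^{-1/2}B^{1/2}.$$
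This matrix is negative semidefinite with a kernel of dimension $k$. Let $-\lambda_*<0$ be its largest nonzero eigenvalue.

**Theorem 4.1.** *For every $\delta\in(0,\lambda_*)$ there is $\eta_0>0$ such that, for each $\eta\le\eta_0$, random reshuffling satisfies almost surely*
$$\liminf_{t\to\infty}\sigma_k(\Theta_t)>0,\qquad \limsup_{t\to\infty}\frac{\log\sigma_{k+1}(\Theta_t)}{\eta^2t}\le-\lambda_*+\delta.$$
*Moreover, the times at which $\|M_t-M_*\|>\delta$ have upper density at most $\delta$.*

The rank therefore drops from $p+k$ to $k$, the least that can represent $\beta_*$. The proof is in Appendix A.3.

### 4.2 Rank under a fixed order

We now take $k=1$ and the square loss, with *Gaussian data*: $x_i\sim\mathcal N(0,I_p)$ and $y_i=\beta_\circ^\top x_i+z_i$. Here $\beta_\circ\neq0$, $z_i\sim\mathcal N(0,1)$, and all variables are independent. On such data, reshuffling collapses the network to rank one.

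**Theorem 4.2.** *Fix $r\ge1$ and $\delta>0$. If $p$ is large enough, and then $n$ is large enough, the following holds for shuffle once with probability at least $1-\delta$. For every full-rank $\Theta_0$ there are $c,\eta_0>0$ such that, for all $\eta\le\eta_0$:*

*(a) $\limsup_{t\to\infty}\sigma_2(\Theta_t)\ge c$;*

*(b) $\limsup_{t\to\infty}\|M_t-M^\circ\|\ge c$ for every matrix $M^\circ$ of rank at most $r$.*

The constant $c$ does not depend on $\eta$, so the two shuffling schemes stay apart as the step size tends to zero. Up to a constant factor, a fixed order can make the gap in rank as large as possible.

**Theorem 4.3.** *Let $p\ge2$. With probability tending to one as $n\to\infty$, there is a fixed order such that, for every full-rank $\Theta_0$ and all sufficiently small $\eta$,*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\operatorname{erank}(W_{1,t})\ge\frac p{300}.$$

This includes initializations that are arbitrarily small or arbitrarily close to rank one. From those, for large $p$, SGD raises the effective rank while the determinant tends to zero.

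**Limitations.** The threshold $\eta_0$ depends on the data set, including its size. For $r\ge2$, Theorem 4.2 excludes convergence to a low-rank network, but not perpetual motion among low-rank networks. The constant $1/300$ is not optimized.

## 5 Mechanism behind the dependence on the order

**One epoch.** Since $\sum_iG_i=0$, the gradients placed end to end in the order $\pi$ form a closed polygon. Its normalized signed areas, or Lévy areas, are the skew-symmetric matrices
$$\Omega_1^\pi=\frac1{2n}\sum_{i<j}\big(G_{\pi(i)}G_{\pi(j)}^\top-G_{\pi(j)}G_{\pi(i)}^\top\big),\qquad \Omega_2^\pi=\frac1{2n}\sum_{i<j}\big(G_{\pi(i)}^\top G_{\pi(j)}-G_{\pi(j)}^\top G_{\pi(i)}\big).$$
Because the polygon is closed, the second-order term in the product of the factors (3.1) is
$$\eta^2\sum_{i<j}J(G_{\pi(i)})J(G_{\pi(j)})=n\eta^2\begin{bmatrix}-A/2+\Omega_1^\pi&0\\0&-B/2+\Omega_2^\pi\end{bmatrix}.\tag{5.1}$$
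The symmetric part is a weight decay. The skew part is a rotation of the same order in $\eta$. It has zero trace, which is why the determinant misses it.

**The slow equation.** Given skew matrices $\Omega=(\Omega_1,\Omega_2)$, put $K_1=-A/2+\Omega_1$ and $K_2=-B/2+\Omega_2$. On $\mathcal M$ we have $Q\succ0$, so there is a unique $R=R(M)$ with
$$PR+RQ+K_1^\top\beta_*+\beta_*K_2=0.\tag{5.2}$$
Consider
$$\dot M=S^\top M+MS,\qquad \dot\Phi=\Phi S,\quad\Phi(0)=I,\qquad S=S(M)=\begin{bmatrix}K_1&R\\R^\top&K_2\end{bmatrix}.\tag{5.3}$$
Equation (5.2) says that the off-diagonal block of $\dot M$ vanishes. Hence $M(s)=\Phi(s)^\top M(0)\Phi(s)$ stays in $\mathcal M$ and has constant rank. Write $\varepsilon=n\eta^2$.

**Theorem 5.1.** *Fix $\Omega$ and $T,\delta>0$. There are $\iota,\eta_0>0$ with the following property. Let $\eta\le\eta_0$, take any sequence of orders, and let $m\ge\eta^{-3/2}$ satisfy*
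$$\max_{N\le T/\varepsilon}\Big\|\varepsilon\sum_{j=m}^{m+N-1}(\Omega^{\pi_j}-\Omega)\Big\|\le\iota.\tag{5.4}$$
*Then some solution of (5.3) in $\mathcal M$ satisfies, for all $s\le T$ and $t=nm+\lfloor s/\eta^2\rfloor$,*
$$\|M_t-M(s)\|+\|\Phi_{nm,t}-\Phi(s)\|\le\delta.$$

Reshuffling averages the area to zero and leaves only the decay. A fixed order has $\Omega=\Omega^\pi$. For a random order this area does not vanish as $n\to\infty$, but converges to the area of a Brownian bridge.

**Scalar regression.** For $k=1$ we have $\Omega_2=0$ and $B=\operatorname{tr}A$. Write $\Omega,K,q,\beta$ for $\Omega_1,K_1,Q,\beta_*$. The equation becomes
$$\dot P=K^\top P+PK+R\beta^\top+\beta R^\top,\qquad\dot q=2\beta^\top R-Bq,\qquad(P+qI)R=\big(\tfrac B2I-K^\top\big)\beta.\tag{5.5}$$
The rotation keeps turning the predictor away from $\beta$, and the residual gradient $R$ keeps restoring it. The same residual can amplify directions that the predictor does not use.

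Call an equilibrium $M$ of (5.3) *repelling* if $S(M)$ has an eigenvalue with positive real part.

**Proposition 5.2.** *Let $k=1$ and fix an order. If every equilibrium of rank at most $r$ is repelling, then conclusions (a) and (b) of Theorem 4.2 hold.*

Appendix A.6 verifies this hypothesis for the Brownian area. Theorem 4.3 must also cover trajectories that never settle. Its proof, in Appendix A.7, uses the determinant law to limit the total amplification that $R$ can produce.

## 6 Generalization to other settings

**Other losses and batches.** Theorems 4.1 and 5.1 use only (H). They apply to logistic regression whenever the inputs span $\mathbb R^p$ and a nonzero minimizer exists. Each $\ell_i$ may also be the loss of a fixed minibatch. The case $k>p$ follows by transposition.

**Narrow networks.** When $l<p+k$, the determinant is identically zero. However, the proof of Theorem 4.1 uses full rank only to show that gradient flow brings $\beta$ to $\beta_*$. The theorem therefore holds at any width $l\ge k$ for which this happens. It suffices that the conserved matrix $W_2W_2^\top-W_1^\top W_1$ have $k$ positive eigenvalues, since $Q$ then stays bounded below.

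## 7 An explicit example

Take $p=2$, a unit vector $\beta$, and $n\ge3$ points on a circle whose labels contain an intercept:
$$x_j=\sqrt2\,\big(\cos\tfrac{2\pi j}n,\ \sin\tfrac{2\pi j}n\big),\qquad y_j=\beta^\top x_j+1.$$
Then $\beta_*=\beta$, $G_j=x_j$, $A=I$ and $B=2$. In the natural order the gradients form a regular polygon, and $\Omega_{12}=\frac12\cot(\pi/n)$.

The rank-one equilibrium has $q=1/\sqrt2$ and $R=-K^\top\beta/q$. The eigenvalues of $S$ there are
$$0\quad\text{and}\quad-1\pm\frac1{2\sin(\pi/n)}.$$
It is repelling exactly when $n\ge7$. With seven points visited in turn, $\sigma_3(\Theta_t)$ tends to zero and $\sigma_2(\Theta_t)$ does not. So the loss of one direction predicted by the determinant cannot be improved in general. Reshuffling the same seven points gives rank one.

## 8 Conclusion

Without replacement, the implicit regularization of SGD in a two-layer linear network is governed by the gradient covariances together with the area of the gradient polygon. Reshuffling cancels the area and gives complete rank collapse. A fixed order retains it and can sustain a number of directions proportional to the dimension. The exact rank under a typical single shuffle remains open, as does the role of the area in nonlinear networks.

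## A Proofs

### A.1 Confinement

Let $\Delta=W_1^\top W_1-W_2W_2^\top$, so that $\|M\|^2=\|\Delta\|^2+4\|\beta\|^2$. Define
$$\mathcal D(M)=\operatorname{tr}(AP^2)+\operatorname{tr}(BQ^2)-\operatorname{tr}(\beta^\top A\beta)-\operatorname{tr}(\beta B\beta^\top).$$
On $\{L-L(\beta_*)\le1\}$ we have $\mathcal D\ge c_0\|\Delta\|^2-C_0$, with $c_0>0$.

Along $\dot\Theta=\Theta S$, one computes $\dot\Delta=W_2BW_2^\top-W_1^\top AW_1$. Solutions of (5.3) therefore satisfy
$$\frac d{ds}\|\Delta\|^2=-2\mathcal D(M),\qquad\frac d{ds}(\operatorname{tr}P-\operatorname{tr}Q)=\operatorname{tr}(BQ)-\operatorname{tr}(AP).\tag{A.1}$$
In particular they exist for all $s\ge0$. Equilibria and compactly supported invariant measures lie in $\{\|\Delta\|^2\le C_0/c_0\}$.

**Lemma A.1.** *For small $\eta$ and every sequence of orders, $\Theta_t$ and $\Phi_{0,t}$ are bounded by a constant, and $\Phi_{0,t}$ is invertible. For $t\ge\eta^{-3/2}$, we have $\|\beta_t-\beta_*\|\le C\eta$ and $\sigma_k(W_{2,t})\ge c$.*

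*Proof.* Gradient flow decreases $L$, whose sublevel sets are compact, and it conserves $\Delta$. So $M$ stays bounded. The flow also conserves $\det M$, because $\operatorname{tr}J=0$. Hence $M\succeq cI$, the loss decreases at rate at least $c\|\nabla L(\beta)\|^2$, and $\beta\to\beta_*$.

Write $\mathcal E=L(\beta)-L(\beta_*)$. Choose $D>2\|\Delta_0\|$ with $c_0D^2/4-C_0\ge2$. For small $\gamma$, consider
$$\mathcal K=\{\Theta:\|\Delta\|\le D,\ \mathcal E\le\gamma\}.$$
On $\mathcal K$ we have $\sigma_k(W_2)\ge\sigma_k(\beta)/\|W_1\|\ge c$. Thus $g=\|\nabla_\Theta L\|$ satisfies $g^2\ge c\mathcal E$.

An epoch maps $\Theta$ to $\Theta^+=\Theta-n\eta\nabla_\Theta L+O(\eta^2)$. It follows that
$$\mathcal E^+\le\mathcal E-n\eta g^2+C(\eta^2g+\eta^2g^2+\eta^4)\le(1-c\eta)\mathcal E+C\eta^3.\tag{A.2}$$
A step with gradient $G$ changes $\Delta$ by exactly $\eta^2(W_2G^\top GW_2^\top-W_1^\top GG^\top W_1)$. Summing over an epoch gives
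$$\|\Delta^+\|^2-\|\Delta\|^2=-2\varepsilon\big(\mathcal D(M)+O(\sqrt\gamma+\eta)\big).$$
For small $\gamma$ and $\eta$, this is negative when $\|\Delta\|\ge D/2$. Hence every epoch maps $\mathcal K$ into itself.

Gradient flow enters the interior of $\mathcal K$ in finite time. By Grönwall's inequality, SGD does so within $O(1/\eta)$ epochs. After $O(\eta^{-1}\log(1/\eta))$ further epochs, (A.2) gives $\mathcal E\le C\eta^2$. Within an epoch the iterates move by $O(\eta)$.

Finally, $\Theta_0\Phi_{0,t}=\Theta_t$ and $\Theta_0$ has a left inverse, so $\Phi_{0,t}$ is bounded. Each of its factors is $I+O(\eta)$ and is therefore invertible. ∎

### A.2 Proof of Theorem 5.1

For $m\ge\eta^{-3/2}$, Lemma A.1 gives $-\nabla\ell_i(\beta_t)=G_i+O(\eta)$. The sum of these matrices over epoch $m$ is therefore $n\eta R_m$, with $\|R_m\|\le C$. By (5.1),
$$\Phi_{nm,n(m+1)}=I+\varepsilon\begin{bmatrix}-A/2+\Omega_1^{\pi_m}&R_m\\R_m^\top&-B/2+\Omega_2^{\pi_m}\end{bmatrix}+O(\eta^3).\tag{A.3}$$

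Suppose the theorem fails along a sequence with $\eta,\iota\to0$. Interpolate the products of the matrices (A.3) linearly, giving each epoch duration $\varepsilon$. The resulting paths are uniformly Lipschitz on $[0,T]$.

Along a subsequence, they converge uniformly to a path $\Phi$, and $M_{nm}$ converges to some $M(0)\in\mathcal M$. We may also assume that the step functions formed from the $R_j$ converge weak-$*$ to a bounded function $R(s)$. By (5.4), the areas converge weak-$*$ to $\Omega$. Passing to the limit gives
$$\Phi(s)=I+\int_0^s\Phi(u)\begin{bmatrix}K_1&R(u)\\R(u)^\top&K_2\end{bmatrix}du.$$

The Gram matrices converge to $M(s)=\Phi(s)^\top M(0)\Phi(s)$. By Lemma A.1, its off-diagonal block is constantly $\beta_*$. Differentiating that block gives (5.2) for almost every $s$. The limit thus solves (5.3), which is a contradiction. ∎

### A.3 Proof of Theorem 4.1

**The equation with zero area.** Here $S$ is symmetric. The function $\mathcal R=\operatorname{tr}(AP)+\operatorname{tr}(BQ)$ has compact sublevel sets in $\mathcal M$. Since $\dot M$ is block diagonal,
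$$\dot{\mathcal R}=-2\operatorname{tr}(S\dot M)=-4\operatorname{tr}(SMS)\le0,$$
with equality only if $SM=0$.

Suppose $SM=0$. Every vector in $\ker S$ has the form $(2A^{-1}Ra,a)$, while $\operatorname{rank}M\ge k$. Hence $\ker S=\operatorname{range}M$ has dimension $k$. This gives
$$4R^\top A^{-1}R=B,\qquad\beta_*=2A^{-1}RQ,\qquad P=2A^{-1}R\beta_*^\top.$$
So $O=2A^{-1/2}RB^{-1/2}$ has orthonormal columns, and $Z=O\,(B^{1/2}QB^{1/2})$. Uniqueness of the polar decomposition gives $M=M_*$ and $S=S_*$.

Any minimizer of $\mathcal R$ has $\dot{\mathcal R}=0$, so $M_*$ is the unique minimizer. Every solution converges to $M_*$ by LaSalle's principle. Dini's theorem, applied to $\mathcal R(M(s))$, makes this convergence uniform on compact sets.

Let $V(\Phi)=\sum_{j\le k+1}\log\sigma_j(\Phi)$. This function is subadditive under matrix products. Along (5.3), its growth rate is at most the sum of the $k+1$ largest eigenvalues of $S$, which tends to $-\lambda_*$.

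Fix a bounded set containing a unit neighborhood of all the iterates $M_t$. We can choose $T$ such that every solution starting in this set satisfies
$$V(\Phi(T))\le(-\lambda_*+\delta/3)T,\qquad\|M(s)-M_*\|\le\delta/2\quad\text{for }s\ge\delta T/3.$$

**The algorithm.** Divide the epochs after $\eta^{-3/2}$ into blocks of $\lfloor T/\varepsilon\rfloor$ epochs. Call a block good if it satisfies (5.4) with $\Omega=0$, where $\iota$ comes from Theorem 5.1 with a sufficiently small tolerance.

On a good block, $V\le(-\lambda_*+\delta/2)T$, and $\|M_t-M_*\|\le\delta$ outside a fraction $\delta/2$ of the steps. On every block, $V\le CT$ by (A.3).

Reversing a permutation negates its area, so $\mathbb E\,\Omega^\pi=0$. By Kolmogorov's inequality, a block is bad with probability $O(\varepsilon T/\iota^2)$. Distinct blocks use independent permutations. For small $\eta$, the strong law of large numbers now gives the density claim, together with
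$$\limsup_{t\to\infty}\frac1{\eta^2t}\sum_{j\le k+1}\log\sigma_j(\Theta_t)\le-\lambda_*+\delta.$$
The first $k$ singular values are bounded below by Lemma A.1, which completes the proof. ∎

### A.4 Proof of Proposition 5.2

Suppose (b) fails. Then there are $\eta_j\to0$ and matrices $M_j^\circ$ of rank at most $r$ such that the run with step $\eta_j$ has $\limsup_t\|M_t-M_j^\circ\|\le1/j$. Pass to a limit $M_j^\circ\to M^\circ\in\mathcal M$.

By Theorem 5.1, $M^\circ$ is an equilibrium, so it is repelling. For large $j$, all late products over $\lfloor1/\varepsilon\rfloor$ epochs are as close as we wish to $U=e^{S(M^\circ)}$.

Choose $\vartheta>1$ below the spectral radius of $U$ and different from the modulus of every eigenvalue. Split row vectors as $x_++x_-$, according to the spectrum outside and inside the circle of radius $\vartheta$. In adapted norms, every matrix close enough to $U$ preserves the cone $\{|x_-|\le|x_+|\}$ and expands $|x_+|$ there by at least $\vartheta$. Thus $\Phi_{0,t}$ is unbounded, contradicting Lemma A.1.

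For (a), the rank-one points of $\mathcal M$ have $P=\beta\beta^\top/q$. On them, (A.1) reads
$$\frac d{ds}\Big(\frac{\|\beta\|^2}q-q\Big)=Bq-\frac{\beta^\top A\beta}q.$$
All rank-one solutions therefore converge, uniformly on compact sets, to the equilibrium with $q^2=\beta^\top A\beta/B$.

Suppose $\limsup_t\sigma_2(\Theta_t)$ tends to zero along a sequence $\eta_j\to0$. Apply Theorem 5.1 on a long window ending at any late time. It shows that $M_t$ remains arbitrarily close to this equilibrium, contradicting (b). ∎

### A.5 The area of Gaussian data

Rescaling $\beta$ rescales $\mathcal M$ without changing $S$. After a rotation, we may therefore study (5.5) with $\beta_\circ=e_1$. Write $u\wedge v=uv^\top-vu^\top$ and $\nu_j=1/(2\pi j)$.

**Lemma A.2.** *Fix $p$ and let $n\to\infty$. Then $(A,B,\beta_*)\to(I,p,\beta_\circ)$ in probability, and:*

*(i) For a uniform order, $\Omega^\pi$ converges in law to $\Omega^{(p)}=\sum_{j\ge1}\nu_j\,a_j\wedge b_j$, where the $a_j,b_j$ are independent standard Gaussian vectors.*

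*(ii) For every skew matrix $\Omega^\circ$, $\min_\pi\|\Omega^\pi-\Omega^\circ\|\to0$ in probability.*

*Proof.* The first assertion follows from the law of large numbers. Put $g_i=z_ix_i$, and let $\bar g$ and $\widehat\Sigma$ be the empirical means of $g_i$ and $x_ix_i^\top$. Then
$$G_i=g_i-\bar g-(x_ix_i^\top-\widehat\Sigma)(\beta_*-\beta_\circ),\qquad\beta_*-\beta_\circ=O_{\mathbb P}(n^{-1/2}).$$

(i) By exchangeability, take the identity order. A sum over $i<j$ of products of empirically centered i.i.d. variables with finite variance is $O_{\mathbb P}(n)$. The last term of $G_i$ therefore contributes $o_{\mathbb P}(1)$ to the area.

A centered random walk with identity covariance and all moments finite converges, jointly with its area, to Brownian motion and its Lévy area [Breuillard et al., 2009]. Subtracting $\bar g$ turns the limit into a Brownian bridge. Expanding the derivative of the bridge as $\sqrt2\sum_j(a_j\cos2\pi js+b_j\sin2\pi js)$ gives Lévy's series $\Omega^{(p)}$.

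(ii) For an ordered list, let $\mathsf A=\frac12\sum_{i<j}G_i\wedge G_j$. Concatenating two lists adds their areas and half the wedge product of their sums.

Let $\mathcal I$ be the first $\lceil n^{3/4}\rceil$ indices. We reorder only $\mathcal I$. Its sum is opposite to that of its complement, so $n\Omega^\pi=\mathsf A(\mathcal I)+\mathsf A(\mathcal I^c)$. As in (i), $\mathsf A(\mathcal I^c)=O_{\mathbb P}(n)$. We must therefore give $\mathcal I$ a prescribed area of size $O_{\mathbb P}(n)$.

Four runs of $h$ vectors equal to $e_a,e_b,-e_a,-e_b$ form a loop of area $h^2e_a\wedge e_b$. One such loop per coordinate plane, with $h=O_{\mathbb P}(\sqrt n)$ and a suitable orientation, produces the prescribed area up to $o_{\mathbb P}(n)$.

The law of $g_i$ has full support. For any $\iota>0$, with probability tending to one, $\mathcal I$ contains enough gradients within $\iota$ of each $\pm e_a$ to build these loops. The resulting error in area is $O_{\mathbb P}(\iota n)$.

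Form a second list from the unused gradients of $\mathcal I$ by inserting them one at a time, each at the front or the back. The two choices change its area by opposite amounts. Choose the one whose inner product with the current area is nonpositive. The partial sums are $O_{\mathbb P}(\sqrt n)$, so the final squared area is $O_{\mathbb P}(n^{7/4})$.

Finally, $\sum_{\mathcal I}G_i=O_{\mathbb P}(n^{3/8})$, so joining the two lists adds $O_{\mathbb P}(n^{7/8})$. Letting $\iota\to0$ proves (ii). ∎

### A.6 Proof of Theorem 4.2

The set of parameters $(A,B,\beta,\Omega)$ for which every equilibrium of rank at most $r$ is repelling is open. Indeed, equilibria are locally uniformly bounded by Appendix A.1, and non-repelling equilibria of rank at most $r$ remain such in a limit.

By Proposition 5.2, Lemma A.2(i) and the portmanteau theorem, it remains to prove the following.

**Lemma A.3.** *Let $(A,B,\beta,\Omega)=(I,p,e_1,\Omega^{(p)})$ and fix $r$. With probability tending to one as $p\to\infty$, every equilibrium of rank at most $r$ is repelling.*

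*Proof.* **Step 1: the spectrum of the area.** Realize $a_j,b_j$ as the first $p$ coordinates of infinite Gaussian sequences. The variables $\chi_j=a_{j1}^2+b_{j1}^2$ are i.i.d. and do not depend on $p$.

For a real vector $u$, let $\mu_u$ be the symmetric spectral measure defined by $u^\top f(\Omega/p)u=\int f(i\nu)\,d\mu_u(\nu)$. If $\Omega_N$ is the series truncated at $j\le N$, then
$$\mathbb E\|\Omega-\Omega_N\|^2\le Cp^2/N,\qquad\mathbb E\|(\Omega-\Omega_N)e_1\|^2\le Cp/N.$$
For fixed $N$, the vectors $a_j/\sqrt p$ and $b_j/\sqrt p$ with $j\le N$ become orthonormal as $p\to\infty$.

Consequently, in probability, the spectrum of $\Omega/p$ lies within $o(1)$ of $\{0\}\cup\{\pm i\nu_j\}_{j\ge1}$, and
$$\nu^2\mu_{\sqrt p\,e_1}=\mu_{\Omega e_1/\sqrt p}\longrightarrow\sum_j\tfrac12\nu_j^2\chi_j(\delta_{\nu_j}+\delta_{-\nu_j})\quad\text{weakly}.\tag{A.4}$$

Every sequence of dimensions has a subsequence on which these limits hold almost surely. Also, almost surely, all $\chi_j$ are positive and $(\chi_j)$ has no limit in $[0,\infty]$. Fix such a realization. It suffices to derive a contradiction from the existence of non-repelling equilibria of rank at most $r$ for infinitely many $p$ in the subsequence.

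**Step 2: the form of an equilibrium.** By (A.1), $\operatorname{tr}P=pq$ and $\operatorname{tr}P^2\le p+1$. Also $P\succeq\beta\beta^\top/q$ and $\operatorname{rank}P\le r$. Hence
$$(p+1)^{-1/2}\le q\le\sqrt{r(p+1)}/p.$$
By (5.5), $\beta^\top R=pq/2$ and
$$q\|R\|^2\le R^\top(P+qI)R=\tfrac14p(p+1)q+R^\top\Omega\beta.$$
Since $\|\Omega\beta\|=O(\sqrt p)$, this gives $\|R\|=O(p)$.

Let $N=P-\beta\beta^\top/q$, a positive semidefinite matrix of rank at most $r-1$. Substitution in (5.5) gives
$$qR=-K^\top\beta-NR,\qquad EN+NE^\top=0,\quad\text{where }E=K^\top-\beta R^\top/q.$$
Write $N=VV^\top$ with $V$ of full column rank. Then $EV=V\Lambda$ for a skew matrix $\Lambda$. Diagonalizing $\Lambda$ unitarily gives $N=\sum_hu_hu_h^*$, with at most $r-1$ terms, where $Eu_h=i\tau_hu_h$ and $\tau_h\in\mathbb R$. The eigenvector equation says
$$u_h=\frac{R^\top u_h}q\,(K^\top-i\tau_h)^{-1}\beta.$$
It follows that
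$$R=-\varphi_p(K^\top)\beta,\qquad\varphi_p(\lambda)=\frac\lambda q+\sum_h\frac{|R^\top u_h|^2/q^2}{\lambda-i\tau_h}.$$
The rational function $\psi_p(x)=p^{-3/2}\varphi_p(px)$ has degree at most $r$. It satisfies $\operatorname{Re}\psi_p(x)\ge c\operatorname{Re}x$ for $\operatorname{Re}x>0$, with $c$ independent of $p$.

**Step 3: the limit.** The measures
$$\rho_p=\mu_{R/p}=\big|\psi_p(-\tfrac1{2p}-i\nu)\big|^2\,\mu_{\sqrt p\,e_1}(d\nu)$$
have bounded mass. Along a subsequence they converge to
$$\rho=w_0\delta_0+\sum_{j\ge1}\tfrac12w_j(\delta_{\nu_j}+\delta_{-\nu_j}).$$

Normalize the coefficients of the numerator and denominator of $\psi_p$ jointly. Along a further subsequence, $\psi_p$ converges locally uniformly outside a finite set, either to a rational function $\psi$ or to $\infty$. The second case would make the mass of $\rho_p$ diverge, by (A.4). The lower bound on $\operatorname{Re}\psi_p$ gives $\psi\not\equiv0$. Therefore
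$$w_j=|\psi(-i\nu_j)|^2\chi_j>0\quad\text{for all large }j.\tag{A.5}$$

By the Schur complement formula, $px-\frac12$ is an eigenvalue of $S$ whenever $\operatorname{Re}x>0$ and
$$x+\frac12-\frac1{2p}=\int\frac{d\rho_p(\nu)}{x-i\nu}.$$
Our equilibria are not repelling. By Hurwitz's theorem, the function
$$f(x)=x+\frac12-\int\frac{d\rho(\nu)}{x-i\nu}$$
has no zero with $\operatorname{Re}x>0$. On the imaginary axis away from the poles, its real part is $\frac12$.

It has at most one zero with $\operatorname{Re}x<0$. To see this, let $x,x'$ be such zeros. Partial fractions give
$$\int\frac{d\rho(\nu)}{(x-i\nu)(\overline{x'}+i\nu)}=1+\frac1{x+\overline{x'}}.$$
Hence
$$\int\Big|\frac1{x-i\nu}-\frac1{x'-i\nu}\Big|^2d\rho(\nu)=-\int_0^\infty|e^{xs}-e^{x's}|^2\,ds,$$
which forces $x=x'$.

**Step 4: the contradiction.** Define
$$F(\zeta)=\sinh(\zeta/2)\,f(1/\zeta)=\sinh(\zeta/2)\Big[\frac1\zeta+\frac12-w_0\zeta-\sum_{j\ge1}\frac{w_j\zeta}{1+\nu_j^2\zeta^2}\Big].$$
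We have $\sinh(\zeta/2)=\frac\zeta2\prod_j(1+\nu_j^2\zeta^2)$ and $\sum_jw_j<\infty$. So $F$ is entire, with
$$|F(\zeta)|\le C(1+|\zeta|)e^{|\zeta|/2},\qquad|F(2\pi ij)|=\pi^2j^2w_j.$$

By Step 3, $F$ has finitely many zeros. Hadamard's factorization theorem shows that $F$ is a nonzero polynomial times $e^{a\zeta}$. Since $F$ is real on the real axis, $a$ is real.

Thus $w_j$ is asymptotic to a positive multiple of an integer power of $j$. So is $|\psi(-i\nu_j)|^2$. By (A.5), $\chi_j$ then has a limit in $[0,\infty]$, contrary to Step 1. ∎

### A.7 Proof of Theorem 4.3

We first express the boundedness of $\Phi_{0,t}$ as a constraint on invariant measures. Adjoin to (5.5) the equation
$$\dot v=(I-vv^\top)R-\big(K+\tfrac B2I\big)v.\tag{A.6}$$
It describes the solutions $\xi=\alpha(-v,1)$ of $\dot\xi=-S\xi$, for which $\frac d{ds}\log|\alpha|=R^\top v+B/2$. Moreover,
$$\frac d{ds}\|v\|^2=2R^\top v\,(1-\|v\|^2)-v^\top(BI-A)v.\tag{A.7}$$
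Since $B=\operatorname{tr}A$, the closed unit ball is forward invariant.

Call a probability measure on $\mathcal M\times\{\|v\|\le1\}$ *admissible* if it is invariant, has compact support, and satisfies
$$\langle R^\top v\rangle\le\tfrac12\operatorname{tr}A.$$
Here $\langle\cdot\rangle$ denotes the average under the measure.

**Lemma A.4.** *Fix an order. Suppose that every admissible measure satisfies $\langle(\operatorname{tr}P)^2/\operatorname{tr}P^2\rangle>\kappa$. Then, for small $\eta$, the lower time average of $\operatorname{erank}(W_{1,t})$ is at least $\kappa$.*

*Proof.* Let $\Sigma=\operatorname{diag}(I_p,-1)$. For $G\in\mathbb R^p$,
$$(I+\eta J(G))\,\Sigma\,(I+\eta J(G))\succeq(1-\eta^2\|G\|^2)\,\Sigma.$$
The inverse of each step therefore preserves the cone $\{\xi^\top\Sigma\xi\le0\}$. So we may write $\Phi_{0,nm}^{-1}e_{p+1}=\alpha_m(-v_m,1)$ with $\|v_m\|\le1$.

By Lemma A.1 and the adjugate formula, $|\alpha_m|\le C/|\det\Phi_{0,nm}|$. Equation (A.3) then gives
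$$\limsup_{m\to\infty}\frac{\log|\alpha_m|}{m\varepsilon}\le\frac{\operatorname{tr}A+B}2+O(\eta).\tag{A.8}$$

Suppose the conclusion fails along a sequence $\eta\to0$. For each $\eta$, take a weak limit of the empirical measures of $(M_{nm},v_m)$ along horizons that realize the lower time average. Then take a weak limit in $\eta$. By Theorem 5.1, the resulting compactly supported measure is invariant.

The same theorem shows that the increment of $\log|\alpha_m|$ over $\lfloor1/\varepsilon\rfloor$ epochs equals $\int_0^1(R^\top v+B/2)\,ds+o(1)$, uniformly in large $m$. Averaging over $m$ and using (A.8) shows that the measure is admissible. Its average effective rank is at most $\kappa$, a contradiction. ∎

The hypothesis of Lemma A.4 is open in the parameters, because admissible measures have locally uniformly bounded supports and remain admissible in a weak limit. By Lemma A.2(ii), it suffices to verify it with $\kappa=p/300$ for $(A,B,\beta)=(I,p,e_1)$ and a single choice of $\Omega$.

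**Choice of the area.** Define a weighted shift by $Ue_j=\omega_je_{j+1}$ for $j<p$ and $Ue_p=0$, where $\omega_j=p\sqrt{(p-j)/(p-1)}$. Set $\Omega=U-U^\top$ and $X=U+U^\top$. Then
$$\Omega e_1=Xe_1=pe_2,\qquad\|X\|_{\mathrm{op}}\le2p,\qquad\|\Omega e_2\|\le\sqrt2\,p,$$
and
$$\Omega X-X\Omega=2(UU^\top-U^\top U)=2p^2\Big(\frac{I-e_1e_1^\top}{p-1}-e_1e_1^\top\Big).$$

Fix an admissible measure, and put $\bar q=\langle q\rangle$ and $u=R/p$. Time derivatives have average zero, so (A.1) and (5.5) give
$$\langle\operatorname{tr}P\rangle=p\bar q,\qquad\langle\operatorname{tr}P^2\rangle\le p+1,\qquad\langle u_1\rangle=\bar q/2.\tag{A.9}$$
It remains to bound $\bar q$ from below.

**If $\bar q$ is small, the residual is close to $pe_2/q$.** By (5.5),
$$\frac d{ds}\operatorname{tr}(XP)=\operatorname{tr}\big((\Omega X-X\Omega-X)P\big)+2p^2u_2.$$
Average this identity, and use $P_{11}\ge1/q$ and (A.9). We obtain
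$$\langle u_2\rangle\ge\langle1/q\rangle-\frac p{p-1}\bar q-\bar q\ge\langle1/q\rangle-3\bar q.$$
Multiplying the last equation of (5.5) by $R^\top$ gives $q\|u\|^2\le\frac{p+1}{2p}u_1+u_2$. Hence $\langle q\|u\|^2\rangle\le\bar q+\langle u_2\rangle$. The two bounds together yield
$$\big\langle q\,\|u-e_2/q\|^2\big\rangle=\langle q\|u\|^2\rangle-2\langle u_2\rangle+\langle1/q\rangle\le4\bar q.\tag{A.10}$$

**Admissibility rules out such a residual.** By (A.7), the support of the measure avoids $\|v\|=1$. Averaging the derivative of $\log(1-\|v\|^2)$ gives
$$\Big\langle\frac1{1-\|v\|^2}\Big\rangle=1+\frac{2\langle R^\top v\rangle}{p-1}\le3.$$
Put $Y=\langle(1-v_2^2)/q\rangle$. Hölder's inequality gives
$$1\le\Big\langle\frac{1-\|v\|^2}q\Big\rangle\,\langle q\rangle\,\Big\langle\frac1{1-\|v\|^2}\Big\rangle\le3\bar qY.\tag{A.11}$$

Next, average the second coordinate of (A.6):
$$\langle e_2^\top(I-vv^\top)u\rangle\le\frac{\|\Omega e_2\|+(p-1)/2}p\le2.$$
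We have $\|(I-vv^\top)e_2\|^2\le1-v_2^2$. By (A.10) and Cauchy–Schwarz, the left side is therefore at least
$$Y-2\sqrt{\bar qY}\ge Y/2-2\bar q.$$
So $Y\le4+4\bar q$. With (A.11), this gives $12\bar q(1+\bar q)\ge1$, and hence $\bar q>1/13$.

Finally, by Cauchy–Schwarz and (A.9),
$$\Big\langle\frac{(\operatorname{tr}P)^2}{\operatorname{tr}P^2}\Big\rangle\ge\frac{\langle\operatorname{tr}P\rangle^2}{\langle\operatorname{tr}P^2\rangle}>\frac{p^2}{169(p+1)}>\frac p{300}.$$
This verifies the hypothesis of Lemma A.4 and proves the theorem. ∎
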